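# On the degree and dimension of sparse polynomial threshold functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Servedio showed that a polynomial threshold function over $\{0,1\}^n$ with $s$ monomials can be rewritten with degree $O(\sqrt{n\log s})$, which gives a subexponential-time PAC learning algorithm. When the coefficients are small integers, degree about $n^{1/3}$ is enough. We ask whether large coefficients really force a higher degree, and show that they do. For all $n^3\le s\le 2^n$ and $W\ge s$, the largest degree required by a polynomial threshold function of length $s$ and weight $W$ is $\Theta(D)$, where
$$D=\min\{(n\log s\log W)^{1/3},\ (n\log s)^{1/2}\}.$$
We also show that the number of arbitrary real features needed to express these functions as halfspaces is $(2n/D)^{\Theta(D)}$. Thus no fixed feature space improves on the Hellerstein–Servedio bound, even by a logarithmic factor in the exponent.

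## 1 Introduction

A standard way to learn a class of Boolean functions is to find real-valued features over which every function in the class is a halfspace, and then to use linear programming. The running time is polynomial in the number of features. Two questions arise for any given class:

1. If the features are the monomials of degree at most $d$, how large must $d$ be?
2. Would some other choice of features need far fewer of them?

We answer both questions for sparse polynomial threshold functions (PTFs). Let $\mathrm{PTF}(n,s,W)$ be the class of functions $\mathrm{sgn}(q(x))$ on $\{0,1\}^n$, where $q$ is a multilinear polynomial with integer coefficients, *length* (number of monomials) at most $s$, and *weight* (sum of absolute values of coefficients) at most $W$. We put $\mathrm{sgn}(0)=1$. Taking $W=\infty$ is the same as allowing arbitrary real coefficients.

The survey of Hellerstein and Servedio [8] gives two degree bounds for these functions. The first, due to Klivans, O'Donnell and Servedio [9], is $O(n^{1/3}\log W)$. The second, proved in [8], is $O(\sqrt{n\log s})$ and holds for every weight. For polynomial length, the exponent of $n$ therefore rises from $1/3$ to $1/2$ when the bound on the coefficients is dropped. Is this a real cost of large coefficients, and if so, how large must they be? To our knowledge this question has not been studied.

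Our first result shows that the cost is real. The *threshold degree* of a function is the least degree of a PTF computing it. The *dimension complexity* of a class is the least number of features over which all its members are halfspaces (see Section 2.1).

**Theorem 1.** *Let $n^3\le s\le 2^n$. The largest threshold degree of a length-$s$ PTF over $\{0,1\}^n$ is $\Theta(\sqrt{n\log s})$. The dimension complexity of this class is $(2n/\log s)^{\Theta(\sqrt{n\log s})}$.*

Theorem 1 is the case $W=\infty$ of a tradeoff between length, weight and degree. Since length never exceeds weight, we only consider $W\ge s$.

**Theorem 2.** *Let $n^3\le s\le 2^n$ and $s\le W\le\infty$, and let*
$$D=\min\{(n\log s\log W)^{1/3},\ (n\log s)^{1/2}\}.$$
*The largest threshold degree of a function in $\mathrm{PTF}(n,s,W)$ is $\Theta(D)$, and the dimension complexity of this class is $(2n/D)^{\Theta(D)}$. The implied constants are absolute.*

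The degree thus grows as the cube root of the number of bits in the coefficients, and stops growing at about $\sqrt{n\log s}$ bits. The main work is in the lower bounds. The upper bounds are a short combination of known techniques.

| Weight | Earlier lower bound | Upper bound from [8, 9] | This paper |
|---|---|---|---|
| $\mathrm{poly}(n)$ | $\Omega(n^{1/3})$ | $O(n^{1/3}\log n)$ | $\Theta(n^{1/3}\log^{2/3}n)$ |
| $2^{n^a}$, $0<a<1/2$ | $\Omega(n^{1/3})$ | $O(\min\{n^{1/3+a},\sqrt{n\log n}\})$ | $\Theta(n^{(1+a)/3}\log^{1/3}n)$ |
| unrestricted | $\Omega(n^{1/3})$ | $O(\sqrt{n\log n})$ | $\Theta(\sqrt{n\log n})$ |

Table 1: The largest threshold degree $d$ of PTFs of polynomial length $s\ge n^3$. In each row the dimension complexity is $n^{\Theta(d)}$.

The best earlier lower bounds that we know for polynomial length are inherited from monotone DNF formulas. They are degree $\Omega(n^{1/3})$, due to Minsky and Papert [12], and dimension $2^{\Omega(n^{1/3})}$, due to Razborov and Sherstov [14]. Larger bounds are known for deeper circuits (see Sherstov and Wu [18]), but already at depth three such circuits can require exponential PTF length [11]. Chattopadhyay and Mande [5] used large weights above equality gates to obtain sign-rank $2^{\Omega(n^{1/4})}$ for depth-two threshold circuits. Bun and Juvekar [3] recently proved a dimension bound of $2^{\Omega(\sqrt n)}$ for a different class, intersections of two halfspaces.

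Our hard functions have the form $\mathrm{sgn}(-\sum_i z_iu_i)$. Each $z_i$ is a $0/1$ switch made of long monomials, and each $u_i$ is an integer-valued polynomial with coefficients of about $L$ bits. The values of a low-degree polynomial with a switch on are controlled, up to a factor $2^{O(L)}$, by its values with the switch off. When the switch is off, $u_i$ may vary freely without changing the label. We choose $u_i$ so that moving it from $0$ to $1$ changes a bounded low-degree polynomial by less than this factor can make up. Yet with the switch on, this move changes the label. Having many summands lets us find one to which this comparison applies.

Several ingredients come from earlier work. The passage from features to polynomials starts from Forster's theorem [7]. Its outline, in which one bounds every polynomial that nearly sign-represents a function, follows [14] and is closest to [3]. The linear form inside $u_i$ is Sherstov's [15, 17], and the use of many copies of a gadget is related to his amplification theorem [16]. Our interpolation nodes are Špalek's [19], and decay estimates for them were exploited by Bun, Kothari and Thaler [4].

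Theorem 2 limits methods that represent the target exactly over a fixed feature space. It does not limit all learning algorithms, and other methods can beat dimension complexity [13]. This leaves the following open:

**Question 3.** *Can polynomial-length PTFs over $\{0,1\}^n$ be PAC learned in time $2^{O(n^c)}$ for some $c<1/2$?*

## 2 Learning with a fixed set of features

### 2.1 The model

Logarithms are to base 2. A polynomial $q$ *sign-represents* $f:\{0,1\}^n\to\{-1,1\}$ if $f(x)q(x)>0$ for all $x$. The dimension complexity $\mathrm{dc}(\mathcal C)$ of a class $\mathcal C$ is the least $\rho$ for which there are vectors $a_f,\phi(x)\in\mathbb R^\rho$ with
$$f(x)\langle a_f,\phi(x)\rangle>0\qquad\text{for all } f\in\mathcal C,\ x\in\{0,1\}^n.$$
Equivalently, it is the sign-rank of the matrix $[f(x)]_{f,x}$. If every member of $\mathcal C$ has threshold degree at most $t$, where $1\le t\le n$, then using monomials as features gives
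$$\mathrm{dc}(\mathcal C)\le (en/t)^t. \tag{1}$$

We will use *symmetrization* [12]: the average of a degree-$t$ polynomial over the strings of Hamming weight $v$ is a polynomial of degree at most $t$ in $v$.

### 2.2 The main tool: Forster's theorem

**Fact 4.** [7] *Let $v_1,\dots,v_r\in\mathbb R^\rho$, where $r\ge\rho$ and every $\rho$ of the vectors are linearly independent. There is an invertible matrix $B$ such that the unit vectors $v_i'=Bv_i/\|Bv_i\|$ satisfy $\frac1r\sum_i v_i'v_i'^{\,T}=I/\rho$.*

Call a real function $A(f,x)$ *normalized* if $A(f,x)=\langle\alpha(f),\beta(x)\rangle$ for Euclidean vectors $\alpha(f),\beta(x)$ of length at most 1, in any dimension.

**Lemma 5.** *Let $\rho=\mathrm{dc}(\mathcal C)$, and let $\mathcal D$ give each input a positive rational probability. There are normalized $A$ and $A'$ such that for all $f\in\mathcal C$ and all $x$,*
$$0\le A'(f,x)\le f(x)A(f,x)\qquad\text{and}\qquad \mathbf E_{x\sim\mathcal D}\,A'(f,x)=1/\rho .$$

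**Proof.** Form a list of at least $\rho$ vectors containing copies of each $\phi(x)$ in proportion to $\mathcal D(x)$. Perturb the list into general position, keeping all signs, and apply Fact 4. Let $\alpha_f$ be the unit vector in the direction of $B^{-T}a_f$, and let $v_x$ be a uniformly random transformed copy of $\phi(x)$. Take
$$A(f,x)=\langle\alpha_f,\mathbf E\,v_x\rangle,\qquad A'(f,x)=\mathbf E\langle\alpha_f,v_x\rangle^2=\langle\alpha_f\otimes\alpha_f,\mathbf E\,v_x\otimes v_x\rangle .$$
The inequalities hold because $0<f(x)\langle\alpha_f,v_x\rangle\le1$. The expectation is given by Fact 4. ■

## 3 Reducing the degree of a sparse representation

The upper bound uses the restriction argument of [1, 8, 10] together with the following result of Buhrman, Cleve, de Wolf and Zalka.

**Fact 6.** [2] *For $0<\delta\le1/3$, the AND of $t$ variables can be approximated pointwise to within $\delta$ by a polynomial of degree $O(\sqrt{t\log(1/\delta)})$.*

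**Theorem 7.** *Under the hypotheses of Theorem 2, every function in $\mathrm{PTF}(n,s,W)$ has threshold degree $O(D)$.*

**Proof.** Replace the defining polynomial $q$ by $2q+1$. Then $q$ and all its restrictions have weight at most $2W+1$ and absolute value at least 1 on the cube. Fix an integer $t\ge1$, and call a monomial *long* if it has more than $t$ variables.

A restriction with no long monomials has threshold degree at most some $\Delta\le\min\{t,O(\sqrt{t\log W})\}$. The second bound comes from applying Fact 6 to each monomial with $\delta=1/(2W+2)$. If $t\ge n$, this applies to $q$ itself.

Suppose $t<n$. We claim that a restriction with fewer than $(1-t/n)^{-r}$ long monomials, where $r\ge0$ is an integer, has threshold degree at most $r+\Delta$. We use induction on the number of free variables. If there is a long monomial, then $r\ge1$ and some $x_i$ occurs in at least a $t/n$ fraction of the long monomials. By induction, setting $x_i=0$ gives a function sign-represented by some $q_0$ of degree at most $r-1+\Delta$. Setting $x_i=1$ gives one sign-represented by some $q_1$ of degree at most $r+\Delta$. For large $M$, the polynomial $M(1-x_i)q_0+q_1$ proves the claim.

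The threshold degree is therefore at most $(n/t)\ln s+1+\Delta$. If $\log W\ge\sqrt{n\log s}$, take $t=\lceil\sqrt{n\log s}\,\rceil$. Otherwise take $t=\lceil(n\log s)^{2/3}/(\log W)^{1/3}\rceil$. ■

Together with (1), this proves both upper bounds in Theorem 2.

## 4 Three properties of low-degree polynomials

### 4.1 Decay in many directions

**Lemma 8.** *Let $0<\lambda\le1$, and let $g$ be a polynomial of degree at most $t$ on $\{0,1\}^r$. Suppose that $g(0)\neq0$ and $|g(w)|\le e^{-\lambda|w|}|g(0)|$ for all $w$. Then $r\le 8t/\lambda$.*

**Proof.** Let $G(v)$ be the expectation of $g$ when each coordinate is independently 1 with probability $v$. This is a polynomial of degree at most $t$. Since $1-e^{-\lambda}\ge\lambda/2$, for $v\in[1/2,1]$ we have
$$|G(v)|\le\bigl(1-v(1-e^{-\lambda})\bigr)^r|g(0)|\le e^{-r\lambda/4}|G(0)|.$$
By the extremal property of the Chebyshev polynomial $T_t$, we have $|G(0)|\le T_t(3)\max_{[1/2,1]}|G|$. As $T_t(3)\le 6^t\le e^{2t}$, it follows that $r\lambda/4\le2t$. ■

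### 4.2 Extrapolation to the empty set

We identify sets with their indicator vectors.

**Lemma 9.** *Let $J\ge2$ and $\lambda=1/(2J)$. Divide a ground set into $2L$ cells of $J^2$ elements each, and let $g$ be a polynomial of degree less than $LJ$ on its subsets. If $|g(Y)|\le e^{\lambda|Y|}$ for every $Y$ that meets more than $L$ cells, then $|g(\emptyset)|\le35^{2L}$.*

**Proof.** Take the $J+1$ nodes $\{2\}\cup\{1^2,2^2,\dots,J^2\}$. Every univariate $G$ of degree at most $J$ satisfies $G(0)=\sum_\nu\Lambda_\nu G(\nu)$, where $\nu$ ranges over the nodes and $\Lambda_\nu=\prod_{\nu'\ne\nu}\nu'/(\nu'-\nu)$. We have
$$|\Lambda_{j^2}|=\frac{4}{|j^2-2|}\cdot\frac{(J!)^2}{(J-j)!\,(J+j)!}=\frac4{|j^2-2|}\prod_{i=1}^j\Bigl(1-\frac j{J+i}\Bigr)\le\frac{4e^{-\lambda j^2}}{|j^2-2|}.$$
Since $\sum_{j\ge3}1/(j^2-2)\le1/2$, we also have $|\Lambda_2|=\prod_{j\le J}j^2/|j^2-2|\le2e$. Therefore
$$\sum_\nu|\Lambda_\nu|e^{\lambda\nu}\le8+2e^{3/2}\le17.$$

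On the subsets of one cell, let $\delta$ be the point mass at $\emptyset$. Let $\psi$ be the signed measure that spreads mass $\Lambda_\nu$ uniformly over the sets of size $\nu$, for each node $\nu$. Then $\psi$ is supported on nonempty sets. By symmetrization, $\delta-\psi$ annihilates all polynomials of degree at most $J$.

Now $g(\emptyset)$ is the integral of $g$ against $((\delta-\psi)+\psi)^{\otimes2L}$. Expand this product. A term with at least $L$ factors $\delta-\psi$ annihilates every monomial of degree less than $LJ$. Every other term has more than $L$ factors $\psi$, so it is supported on sets that meet more than $L$ cells. The total absolute mass of all terms, weighted by $e^{\lambda|Y|}$, is at most $(18+17)^{2L}$. ■

### 4.3 A linear form whose unit steps are hard to detect

The construction in the next lemma is due to Sherstov [15, 17]. We include a proof because we need to keep track of the coefficients.

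**Lemma 10.** *Let $h\ge1$ and $R\ge2h^2$ be integers. For some $H=O(h+\log R)$, there are an affine function $u$ on $\{0,1\}^{2H}$ with integer coefficients of absolute value at most $R+1$, and distributions $\mu_0$ on $u^{-1}(0)$ and $\mu_1$ on $u^{-1}(1)$, such that*
$$|\mathbf E_{\mu_0}F-\mathbf E_{\mu_1}F|\le\frac{4h^2}{R}\max_{\{0,1\}^{2H}}|F|$$
*for every polynomial $F$ of degree at most $h$.*

**Proof.** Let $M=R+1$. Choose $w_0,\dots,w_H$ independently and uniformly from $\{0,\dots,R\}$, and put $w(a)=w_0+\sum_jw_ja_j$ for $a\in\{0,1\}^H$. The residues $w(a)\bmod M$ are uniform and pairwise independent.

Write $\chi_U(a)=(-1)^{\sum_{j\in U}a_j}$. For each $v\in\{0,\dots,R\}$ define a matrix, indexed by the subsets of $[H]$ of size at most $h$, by
$$G_v[U,V]=M2^{-H}\sum_{a:\ w(a)\equiv v \ (\mathrm{mod}\ M)}\chi_U(a)\chi_V(a).$$
Its expectation is the identity matrix, and each entry has variance at most $M2^{-H}$. The expected sum of the absolute values of all entries of all the matrices $G_v-I$ is thus at most $M(eH/h)^{2h}\sqrt{M2^{-H}}$. This is at most $1/3$ for a suitable $H=O(h+\log R)$. Fix $w_0,\dots,w_H$ for which the sum is at most $1/3$.

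For each $v$, the vector $c=G_v^{-1}e_\emptyset$ satisfies $\|c-e_\emptyset\|_1\le\sum_{j\ge1}3^{-j}=1/2$. Hence
$$\nu_v(a)=M2^{-H}\,\mathbf 1[w(a)\equiv v]\sum_Vc_V\chi_V(a)$$
is nonnegative. The equation $G_vc=e_\emptyset$ says that $\nu_v$ is a probability distribution whose moments of degree at most $h$ are those of the uniform distribution.

Let $u(a,a')=w(a)-M|a'|$ for $a,a'\in\{0,1\}^H$. To sample from $\mu_v$, draw $a\sim\nu_v$, and then draw $a'$ uniformly among the strings of weight $(w(a)-v)/M$. This weight is an integer between $0$ and $H$, and $u=v$ on the support of $\mu_v$.

By symmetrization, averaging $F$ over $a'$ gives a polynomial of total degree at most $h$ in $(a,v)$. The moments of $\nu_v$ of degree at most $h$ do not depend on $v$. So $\mathbf E_{\mu_v}F=g(v)$ for a polynomial $g$ of degree at most $h$.

Scale so that $\max|F|=1$, and let $\Delta=\max_{[0,R]}|g'|$. Since $|g|\le1$ at the integers of $[0,R]$, we have $|g|\le1+\Delta/2$ on this interval. Markov's inequality for derivatives gives $\Delta\le(2h^2/R)(1+\Delta/2)$, and so $\Delta\le4h^2/R$. ■

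## 5 A lower bound for arbitrary features

We prove the following statement and then choose its parameters in Section 5.4.

**Theorem 11.** *There is an absolute integer constant $C\ge81$ with the following property. Let $n,\ell,L,J,\Gamma$ be positive integers such that $\ell$ divides $L$ and $J\ge2$. Put $d=LJ$ and $h=d/\ell$. If*
$$C\,\Gamma^2\frac{d^3}{\ell L}\le n\le\Gamma^\ell,$$
*then $\mathrm{PTF}(n,\,8^\ell n,\,2^{20L}n^2)$ has dimension complexity at least $(h/C)^{d/4}$.*

The conclusion is trivial for $h<81$, so we assume $h\ge81$.

### 5.1 The hard functions

Set
$$m=16h,\qquad k=2dJ,\qquad n_0=mk=\frac{32d^3}{\ell L},\qquad R=2^{15L+3}h^2.$$
Call the elements of $[n_0]$ *positions*. Divide them into $m$ *blocks* of size $k$, each block into $2\ell$ *groups*, and each group into $L/\ell$ *cells* of size $J^2$. Each block has $2L$ cells, and there are $32d$ groups in all.

Take $H,u,\mu_0,\mu_1$ from Lemma 10 for these values of $h$ and $R$. Then $H=O(d)$. Set
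$$K=2Hm=O(n_0),\qquad N=16\Gamma^2(K+n_0).$$
Our functions have inputs $x\in\{0,1\}^{2n_0}$ and $y\in\{0,1\}^N$. If $C$ is large enough then $2n_0+N\le n$. In particular $K\le\Gamma^\ell$.

A function is specified by a permutation $\pi$ of $[2n_0]$, a sequence $S=(S_1,\dots,S_K)$ of tuples in $[N]^\ell$, and a string $c\in\{0,1\}^K$. On input $(x,y)$ we make the following definitions.

- Position $t$ is *faulty* if $x_{\pi(t)}=0$.
- The switch $z_i$ is 1 if at most $\ell$ groups of block $i$ contain a faulty position, and is 0 otherwise.
- The string $b\in\{0,1\}^K$ has bits $b_t=c_t\oplus y_{S_t(1)}\oplus\dots\oplus y_{S_t(\ell)}$. It is cut into pieces $b^1,\dots,b^m$ of length $2H$.

We then let
$$f_{\pi,S,c}(x,y)=\mathrm{sgn}\Bigl(-\sum_{i=1}^m z_i\,u(b^i)\Bigr). \tag{2}$$

A $0/1$-valued function of $r$ bits is an integer polynomial of length at most $2^r$ and weight at most $3^r$. Each $z_i$ is a function of $2\ell$ monomials in $x$, one for each group, and each $b_t$ is a function of at most $\ell$ variables. So the polynomial in (2) has length at most $m(2H+1)8^\ell\le8^\ell n$. Its weight is at most
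$$m(2H+1)(R+1)27^\ell\le18Kh^2\,2^{20L}\le2^{20L}n^2.$$
It therefore suffices to bound from below the dimension complexity of the class $\mathcal C$ of functions (2).

### 5.2 From features to polynomials

Let $p=1/\lceil\sqrt m\,\rceil$. Since $m\ge36^2$, we have $17/m\le1/(2\sqrt m)\le p\le1/\sqrt m$. Let $\mathcal D$ be the distribution in which $y$ is uniform and each coordinate of $x$ is independently 0 with probability $p$.

Let $\Theta$ be the set of vectors $\theta\in\{0,p,1\}^{n_0}$ with at most $17k$ entries equal to 1. Extend $\theta$ to a vector $\tilde\theta$ of length $2n_0$ by appending $n_0$ copies of
$$2p-\frac1{n_0}\sum_t\theta_t .$$
For $\theta\in\Theta$ this number lies in $[0,2p]$. The entries of $\tilde\theta$ are affine functions of $\theta$, and their average is exactly $p$.

For $\theta\in\Theta$ and $b\in\{0,1\}^K$, consider the following experiment.

1. Choose $\pi$, $S$ and $y$ independently and uniformly.
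2. Choose the coordinates of $x$ independently, with $\Pr[x_{\pi(t)}=0]=\tilde\theta_t$.
3. Let $c$ be the unique string for which the bits defined in Section 5.1 equal $b$.

For a function $A$ on pairs of a concept and an input, define $Q_A(\theta,b)=\mathbf E\,A(f_{\pi,S,c},(x,y))$. The next lemma shows that for normalized $A$ this average is very close to a low-degree polynomial.

**Lemma 12.** *For every normalized $A$ there is a polynomial $P_A(\theta,b)$, of degree less than $d$ in $\theta$ and less than $h$ in $b$, such that on $\Theta\times\{0,1\}^K$,*
$$|P_A-Q_A|\le\epsilon:=(2n_0+1)^2(3^d+2)\,h^{-d/4}.$$

**Proof.** Write $A=\langle\alpha(\pi,S,c),\beta(x,y)\rangle$, and put $Z=(2n_0+1)^4$. We truncate first $\beta$ and then $\alpha$.

Expand $\beta$ in the orthonormal basis for the distribution of $x$ under $\mathcal D$:
$$\beta(x,y)=\sum_{U\subseteq[2n_0]}\beta_U(y)\prod_{v\in U}\frac{1-x_v-p}{\sqrt{p(1-p)}},\qquad\sum_U\|\beta_U(y)\|^2\le1.$$
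For $\eta\in\mathbb R^{2n_0}$, let $B^{<}(\eta,y)$ and $B^{\ge}(\eta,y)$ be the sums of $\beta_U(y)\prod_{v\in U}\eta_v$ over $|U|<d$ and over $|U|\ge d$, respectively. Define $\eta^\pi$ by $\eta^\pi_{\pi(t)}=(\tilde\theta_t-p)/\sqrt{p(1-p)}$. Averaging over $x$ in the experiment gives
$$Q_A(\theta,b)=\mathbf E_{\pi,S,y}\bigl\langle\alpha(\pi,S,c),\ B^<(\eta^\pi,y)+B^\ge(\eta^\pi,y)\bigr\rangle .$$

The entries of $\eta^\pi$ have average 0 and take at most four distinct values. All but at most $17k$ entries of $\tilde\theta$ are within $p$ of $p$. So the mean square $\sigma^2$ of the entries of $\eta^\pi$ satisfies
$$\sigma^2\le\frac{p^2+17/(2m)}{p(1-p)}\le2p+\frac{17}{mp}\le\frac{36}{\sqrt m}=\frac9{\sqrt h}\le1 .$$

Let $\eta'$ have independent coordinates, each drawn uniformly from this multiset of entries. Distinct multilinear monomials in $\eta'$ are orthogonal. Hence $\mathbf E\|B^\ge(\eta',y)\|^2\le\sigma^{2d}$ and $\mathbf E\|B^<(\eta',y)\|^2\le1$.

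With probability at least $1/Z$, each of the at most four values occurs in $\eta'$ exactly its expected number of times [6, Theorem 11.1.4]. Conditioned on this event, $\eta'$ has the distribution of $\eta^\pi$. So for every $y$,
$$\mathbf E_\pi\|B^\ge(\eta^\pi,y)\|^2\le Z\sigma^{2d},\qquad\mathbf E_\pi\|B^<(\eta^\pi,y)\|^2\le Z. \tag{3}$$
Since $\|\alpha\|\le1$, deleting $B^\ge$ changes $Q_A$ by at most $\sqrt Z\,3^dh^{-d/4}$.

Next write $c_T=\sum_{t\in T}c_t$, define $b_T$ likewise, and expand
$$\alpha(\pi,S,c)=\sum_{T\subseteq[K]}\alpha_T(\pi,S)(-1)^{c_T},\qquad \sum_T\|\alpha_T(\pi,S)\|^2\le1 .$$
In the experiment $(-1)^{c_T}=(-1)^{b_T}\omega_{S,T}(y)$, where $\omega_{S,T}(y)=\prod_{t\in T}\prod_{j\le\ell}(-1)^{y_{S_t(j)}}$. What remains of $Q_A$ is therefore
$$\sum_T(-1)^{b_T}\,\mathbf E_{\pi,S}\bigl\langle\alpha_T(\pi,S),\ \mathbf E_y[\omega_{S,T}(y)B^<(\eta^\pi,y)]\bigr\rangle .$$
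Let $P_A$ consist of the terms with $|T|<h$. It has the required degrees. By Cauchy–Schwarz, the square of the sum of the other terms is at most
$$\sum_{|T|\ge h}\mathbf E_{\pi,S}\bigl\|\mathbf E_y[\omega_{S,T}(y)B^<(\eta^\pi,y)]\bigr\|^2. \tag{4}$$

Let $y'$ be an independent copy of $y$, and let $\tau=\frac1N\sum_j(-1)^{y_j+y'_j}$. Then $\mathbf E_S[\omega_{S,T}(y)\omega_{S,T}(y')]=\tau^{\ell|T|}$. The variable $\tau$ is independent of $y$, and it is also independent of $y'$. Expanding the squared norm and using $|\langle v,v'\rangle|\le(\|v\|^2+\|v'\|^2)/2$ and (3), we find that (4) is at most
$$Z\cdot\mathbf E\sum_{|T|\ge h}|\tau|^{\ell|T|}.$$

If $|\tau|\le1/(2\Gamma)$, then because $K\le\Gamma^\ell$, the inner sum is at most $\sum_{j\ge h}(\Gamma|\tau|)^{\ell j}\le2(\Gamma|\tau|)^d$. Khintchine's inequality gives $\mathbf E|\tau|^d\le(d/N)^{d/2}$. By Hoeffding's inequality, $|\tau|>1/(2\Gamma)$ has probability at most $2e^{-N/(8\Gamma^2)}$, and the inner sum never exceeds $2^K$. Using $n_0\ge hd$, we get
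$$\mathbf E\sum_{|T|\ge h}|\tau|^{\ell|T|}\le2\Bigl(\frac{\Gamma^2d}{N}\Bigr)^{d/2}+2^{K+1}e^{-2(K+n_0)}\le4h^{-d/2}.$$
The second truncation thus costs at most $2\sqrt Z\,h^{-d/4}$. ■

### 5.3 Bounding a polynomial that nearly has the right signs

A *state* is a pair $\xi=(\theta,b)$, where $\theta\in\Theta$ and each piece $b^i$ is either a string in $\{0,1\}^{2H}$ or the symbol $*$. We extend $P_A$ and $Q_A$ to states by averaging, with each $*$ replaced by an independent draw from $\mu_0$. The bound $|P_A-Q_A|\le\epsilon$ still holds. In a given state:

- a position $t$ is *pinned* if $\theta_t=1$;
- a group is *clean* if $\theta$ is zero on all of it;
- a block is *off* if more than $\ell$ of its groups contain a pinned position;
- block $i$ is *ready* if $b^i=*$.

A state is *safe* if every block is off or ready. In the experiment, a block that is off has $z_i=0$, and a ready block has $u(b^i)=0$. So at a safe state the label (2) is always $+1$.

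**Lemma 13.** *Let $A$ be normalized, with $f(x,y)A(f,(x,y))\ge0$ for all $f\in\mathcal C$ and all $(x,y)$. Then $|P_A(\xi)|\le2e^{65d}\epsilon$ for every safe state $\xi$.*

**Proof.** Write $P=P_A$ and $\lambda=1/(2J)$. Define
$$\mathrm{cost}(\xi)=\#\{\text{blocks not ready}\}+\#\{\text{groups not clean}\}+\lambda\cdot\#\{\text{pinned positions}\}.$$
The cost lies between $0$ and $16h+32d+17d\le65d$. Choose a safe state $\xi^*$ that maximizes $|P(\xi)|e^{-\mathrm{cost}(\xi)}$, and let $M=|P(\xi^*)|$. Then
$$|P(\xi)|\le Me^{\mathrm{cost}(\xi)-\mathrm{cost}(\xi^*)}\qquad\text{for every safe }\xi. \tag{5}$$
It suffices to show that $M\le2\epsilon$, and we may assume $M>0$.

We first apply Lemma 8 three times. Each time we list changes to $\xi^*$, any subset of which leaves the state safe. We regard $P$ as a function of the indicator vector of the subset, and (5) supplies the decay hypothesis.

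*At least $8h$ blocks are ready.* For each block that is not ready, consider setting its piece to $*$. Each change lowers the cost by 1. Every monomial of $P$ involves fewer than $h$ pieces, so its average depends on fewer than $h$ of the changes. The resulting function thus has degree less than $h$. By Lemma 8, at most $8h$ of the $16h$ blocks are not ready.

*Some ready block has at least $\ell$ clean groups.* For each unclean group in a ready block, consider setting $\theta$ to zero on that group. Each change lowers the cost by at least 1. The new $\theta$ is affine in the indicator vector, so the degree is less than $d$. By Lemma 8 there are at most $8d=8h\ell$ such groups. Hence some ready block contains at most $\ell$ of them. Fix such a block $i$.

*At most $16k$ positions are pinned.* Mark one pinned position in every group that has one. For each unmarked pinned position, consider setting its entry of $\theta$ to zero. Blocks that were off stay off, and each change lowers the cost by $\lambda$. By Lemma 8 there are at most $8d/\lambda=8k$ unmarked pinned positions. There are at most $32d\le8k$ marked ones.

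Now for $a\in\{0,1\}^{2H}$, let $F(a)$ be the value of $P$ at the state obtained from $\xi^*$ by setting $b^i=a$. This is a polynomial of degree less than $h$ in $a$. The state need not be safe, so we bound $F$ by extrapolation.

For a set $Y$ of positions in block $i$, let $g_a(Y)$ be the value of $P$ when we also pin all of $Y$. At most $17k$ positions are then pinned, so this is a state. The function $g_a$ has degree less than $d=LJ$. If $Y$ meets more than $L$ cells, then it meets more than $\ell$ groups. In that case block $i$ is off, the state is safe, and (5) gives
$$|g_a(Y)|\le Me^{1+2\ell+\lambda|Y|}.$$
By Lemma 9 and $\ell\le L$,
$$|F(a)|=|g_a(\emptyset)|\le35^{2L}e^{3L}M\le2^{15L}M\qquad\text{for all }a .$$
Lemma 10 and the choice of $R$ now give
$$|\mathbf E_{\mu_0}F-\mathbf E_{\mu_1}F|\le M/2. \tag{6}$$

Finally we use the signs. Since block $i$ is ready, $\mathbf E_{\mu_0}F=P(\xi^*)$. Since $\xi^*$ is safe, $Q_A(\xi^*)\ge0$, and so $P(\xi^*)\ge-\epsilon$. If $P(\xi^*)$ is negative, this gives $M\le\epsilon$.

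Otherwise $\mathbf E_{\mu_0}F=M$. Consider the experiment for $\xi^*$ with $b^i$ drawn from $\mu_1$ instead of $\mu_0$. Block $i$ has at least $\ell$ clean groups, so $z_i=1$. Also $u(b^i)=1$, and every other block contributes zero to (2). The label is therefore always $-1$, which gives $\mathbf E_{\mu_1}F\le\epsilon$. By (6), $M\le\epsilon+M/2$. ■

### 5.4 Completing the lower bound

Lemma 5 concerns the distribution $\mathcal D$, which corresponds to $\theta=(p,\dots,p)$. The next lemma connects this point to the safe states. Let $\Theta_{\rm off}$ be the set of $\theta\in\Theta$ for which every block is off.

**Lemma 14.** *Every polynomial $g(\theta)$ of degree less than $d$ satisfies $|g(p,\dots,p)|\le2^{34d}\max_{\Theta_{\rm off}}|g|$.*

**Proof.** Let $E_t$ be the operator that substitutes 1 for $\theta_t$. These operators commute. We write the identity as a sum of terms
$$\prod_{t\in Y}E_t\prod_{t\in U}(I-E_t)$$
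with $Y$ and $U$ disjoint, starting from $Y=U=\emptyset$. Call a term *final* if $|U|=d$, or if $Y$ meets more than $\ell$ groups of every block.

If a term is not final, some block has at least $\ell$ groups that miss $Y$. These contain at least $k/2>|U|$ positions, so one of their positions $t$ is outside $U$. Split the term in two using $I=E_t+(I-E_t)$.

The set $Y$ never has two positions in one group, so $|Y|+|U|\le33d$ throughout. The process therefore ends with at most $2^{33d}$ final terms. A term with $|U|=d$ annihilates $g$, because each monomial of $g$ omits a variable in $U$. Any other final term, applied to $g$ and evaluated at $(p,\dots,p)$, is a signed sum of at most $2^d$ values of $g$. In each of these values all of $Y$ is pinned, and at most $33d\le17k$ positions are pinned. So the values are taken on $\Theta_{\rm off}$. ■

**Proof of Theorem 11.** Let $\rho=\mathrm{dc}(\mathcal C)$, and take $A,A'$ from Lemma 5 for the distribution $\mathcal D$. If $\theta\in\Theta_{\rm off}$, then $(\theta,b)$ is safe for every $b\in\{0,1\}^K$, and the label is always $+1$. By Lemmas 5, 12 and 13,
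$$0\le Q_{A'}(\theta,b)\le Q_A(\theta,b)\le3e^{65d}\epsilon .$$
So $|P_{A'}(\theta,b)|\le4e^{65d}\epsilon$ for these $\theta$. Applying Lemma 14 to $P_{A'}(\cdot,b)$ and then Lemma 12 once more, we get
$$Q_{A'}((p,\dots,p),b)\le2^{O(d)}\epsilon\qquad\text{for every }b.$$

When $\theta=(p,\dots,p)$ and $b$ is uniform, the input $(x,y)$ in the experiment has distribution $\mathcal D$ and is independent of $(\pi,S,c)$. By Lemma 5, the average of the left side over $b$ is $1/\rho$. Since $n_0\le32d^3$, we conclude that $1/\rho\le2^{O(d)}h^{-d/4}$, with an absolute constant in the exponent. This proves the theorem for large enough $C$. ■

**Proof of Theorem 2.** The upper bounds were proved in Section 3. For the lower bounds we may assume that $n$ is large. Let $C$ be the constant of Theorem 11, and put $\Gamma=2^{21}$ and $\kappa=1/(C^7\Gamma^2)$. Choose
$$\ell=\Bigl\lfloor\min\Bigl\{\frac{\log s}{60},\ \kappa n\Bigr\}\Bigr\rfloor .$$
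Let $L$ be the largest multiple of $\ell$ that is at most $\min\{(\log W)/60,\ \sqrt{\kappa n\ell}\,\}$. This minimum is at least $\ell$. Finally let
$$J=\Bigl\lfloor\Bigl(\frac{n\ell}{C\Gamma^2L^2}\Bigr)^{1/3}\Bigr\rfloor .$$
Since $L^2\le\kappa n\ell$, we have $J\ge C^2$.

With $d=LJ$, the choice of $J$ gives $C\Gamma^2d^3/(\ell L)\le n$. Since $s\ge n^3$, we have $\ell\ge(\log n)/21$ and hence $n\le\Gamma^\ell$. Also $8^\ell n\le s$ and $2^{20L}n^2\le W$. So Theorem 11 applies to a subclass of $\mathrm{PTF}(n,s,W)$. As $h=d/\ell\ge J\ge C^2$, it gives
$$\mathrm{dc}(\mathrm{PTF}(n,s,W))\ge h^{d/8}.$$

Now $\ell=\Theta(\log s)$ and $L=\Theta(\min\{\log W,\sqrt{n\log s}\})$, so $d=\Theta((n\ell L)^{1/3})=\Theta(D)$. Moreover $n/d=\Theta(d^2/(\ell L))=O(h^2)$, so $2n/D\le h^{O(1)}$. The dimension complexity is therefore at least $(2n/D)^{c_0D}$ for an absolute constant $c_0>0$.

Lastly, suppose that the largest threshold degree in the class is $\gamma D$ with $\gamma\le1$. By (1),
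$$\gamma\Bigl(\log\frac{2n}{D}+\log\frac{e}{2\gamma}\Bigr)\ge c_0\log\frac{2n}D .$$
Since $\log(2n/D)\ge1$, this implies $\gamma\log(e/\gamma)\ge c_0$. Hence $\gamma$ is bounded below by an absolute constant. ■

Some lower bound on $s$ is needed in Theorem 1. Indeed, each monomial $\prod_{j\in T}x_j$ is approximated arbitrarily well by $1/(1+M\sum_{j\in T}(1-x_j))$ for large $M$, and clearing denominators gives threshold degree $O(s)$. Our results leave the transition between the two regimes undetermined:

**Question 15.** *What is the largest threshold degree of a length-$s$ PTF over $\{0,1\}^n$ when $\sqrt n\le s\le n$?*
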